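\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=24mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\title{Doubly robust Gaussian limits for functional outcomes beyond the Donsker condition, with proportionally many covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider the mean of a functional outcome that is missing at random, when either a linear outcome model or a logistic missingness model is correct. We construct an estimator that is asymptotically a Gaussian process in the supremum norm, with no assumption on sample paths. The increments of the outcome need only satisfy, in $L^q$ for some $q>2$ and along a known sequence of grids, the chaining condition that characterises continuous Gaussian processes. This covers bounded continuous outcomes for which even the complete-data sample mean converges no faster than logarithmically. At the same time, the number of covariates may be a small fixed fraction of the sample size, with no sparsity and an unknown covariate distribution. We also obtain a sub-Gaussian finite-sample bound at every confidence level, and simultaneous confidence bands with asymptotically exact coverage. The main new tool is a substitute for the median of means that does not split the sample.
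\end{abstract}

\section{Introduction}

We study inference on a mean function when some curves are entirely missing and covariates are recorded for every unit. Liu, Ecker, Schelin and de Luna \cite[Theorem 2]{LESL} show that the doubly robust (DR) estimator is asymptotically Gaussian in $L^2[0,1]$ if a linear outcome model or a logistic missingness model holds. They give the covariance function when both hold. Their number of covariates $p$ is fixed, and their confidence bands require continuously differentiable curves.

Other work on functional outcomes allows flexible nuisance estimators under rate or sparsity conditions. Luedtke and Chung \cite{LC} treat Hilbert-valued parameters. Limits in the supremum norm are obtained by Belloni et al.\ \cite{BCFH} under uniform entropy conditions, and by Testa et al.\ \cite{Testa} under a H\"older bound on the expected modulus of continuity of the paths. These limits rest on a functional central limit theorem for an average of influence functions, that is, on a Donsker condition. This is strictly more than the existence of the limiting process.

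Growing $p$ without sparsity has been studied for scalar outcomes. Under a logistic model alone, bias corrections extend asymptotic normality from $p\ll n^{1/2}$ to $p\ll n^{2/3}$, up to logarithms \cite{Su,Lin}. For $p$ proportional to $n$, the normal limits in \cite{Jiang,CLM} use models for both nuisance functions and Gaussian covariates.

Our contribution is to remove the Donsker condition and to do so for all $p\le cn$, with only one working model correct. The Gaussian limit holds in the supremum norm under a condition on increments that cannot be weakened. If $p=o(n)$ and both models are correct, the covariance is that of \cite{LESL}. As far as we know, the result is new even for fixed $p$.

The two extensions are in tension. Bartl and Mendelson \cite{BM} showed, for complete data, that chaining sub-Gaussian estimators of scalar means gives uniform error bounds of Gaussian size. We use their device; see \cite{MZ} for earlier modified empirical processes under pregaussian conditions. The usual sub-Gaussian estimator is the median of means \cite{LM}, and chaining calls for up to order $n$ blocks. But a block with fewer than $p$ units cannot be adjusted for $p$ covariates. We instead estimate all powers of the scalar parameter, almost without bias, from the whole sample. We then look for the point at which the estimated centred powers are small. Only second moments of these estimates are needed, and we bound them by evaluating a holomorphic function at a complex Gaussian perturbation of the data distribution.

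Several further ingredients are known. The calibration equation and its double robustness come from \cite{GPE,Tan}. Bias removal by $U$-statistics of high order is developed in \cite{Robins,KV,BJNW,CK}. The change of variable used to sum a power series is from Barvinok \cite{Barvinok}, and the complex Gaussian isometry is Bargmann's \cite{Bargmann}.

Section 2 defines the estimator and gives its properties. Section 3 shows in what sense the conditions are sharp, and Section 4 discusses limitations. The longer proofs are in the Appendix.

\section{Theory and method}
\subsection{Model and semi-parametric estimation}

Let $(\Y_i,\x_i,Z_i)_{i=1}^n$ be independent copies of $(\Y,\x,Z)$. Here $\Y$ is a real process indexed by an arbitrary set $T$, $\x\in\mathbb R^p$, and $\Y$ is observed only when the binary variable $Z$ equals one. We assume that $\Pr(Z=1\mid\x,\Y)=\pi(\x)$, and the target is $\mu(t)=\E\Y(t)$. The working models are
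\begin{align}
\E\{\Y(t)\mid\x\}&=\x^\top\beta(t),\qquad t\in T,\label{lin}\\
\pi(\x)&=\tau(\x^\top\gamma),\qquad \tau(u)=(1+e^{-u})^{-1}.\label{logi}
\end{align}
The distribution and $p$ may depend on $n$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_a$ for the $L^a$ norm of a random variable, and $(n)_r=n!/(n-r)!$.

A \emph{chain} is a sequence of maps $t\mapsto t_{(j)}$ from $T$ to $T$, $j\ge0$, of which the $j$th takes at most $2^{2^j}$ values. We fix a chain and put
\[
\Gamma_J=\sup_{t\in T}\sum_{j\ge J}2^{j/2}\|\Y(t)-\Y(t_{(j)})\|_q .
\]
The assumptions involve fixed numbers $q>2$ and $K$ and a fixed finite function $M$.
\begin{itemize}
\item[(A1)] $\E(v^\top\x)^2\ge1/K$ and $\E e^{uv^\top\x}\le M(u)$ for all unit vectors $v$ and all $u>0$.
\item[(A2)] $\E|\operatorname{logit}\pi(\x)|\le K$.
\item[(A3)] $\sup_t\|\Y(t)\|_q\le K$, and $\Gamma_J\to0$ as $J\to\infty$, uniformly in $n$.
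\end{itemize}
Unless stated otherwise, constants depend only on $q,K,M$, and $C$ may change from line to line. Condition (A1) allows an intercept and any well-conditioned sub-Gaussian design. Condition (A2) lets $\pi$ approach zero.

For $T=[0,1]$, cut $T$ into $2^{2^j}$ equal intervals and let $t_{(j)}$ be the nearest midpoint. With this one \emph{dyadic chain}, the condition on $\Gamma_J$ holds whenever
\begin{equation}\label{fern}
\|\Y(s)-\Y(t)\|_q\le\omega(|s-t|),\qquad \int_0^\infty\omega(e^{-u^2})\,du<\infty,
\end{equation}
for some nondecreasing $\omega$, which need not be known. This is Fernique's continuity condition for Gaussian processes. It allows $\omega(h)=|\log h|^{-a}$ near zero for every $a>1/2$.

We first define estimators for a real function $y$ of $\Y$, such as an increment. Let
\[
F(\gamma)=\E\{\x(Ze^{-\x^\top\gamma}-1+Z)\},\qquad F_y(\gamma)=\E\{Zy(1+e^{-\x^\top\gamma})\}.
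\]

\begin{lemma}\label{ident}
Under (A1) and (A2), $F$ has a unique zero $\gamma_*\in\mathbb R^p$, and $\theta(y):=F_y(\gamma_*)$ satisfies $|\theta(y)|\le C\|y\|_q$. If \eqref{logi} holds, or if $\E(y\mid\x)$ is linear in $\x$, then $\theta(y)=\E y$.
\end{lemma}

The construction uses a large constant $N$ and a small constant $c$. For $\lambda$ near zero, let $\gamma(\lambda)$ be the power series solution of $\gamma=\lambda F(\gamma)$. Put
\[
\lambda(z)=\frac{-\log(1-z)}{\log\{N(1-z)\}},\qquad z_0=1-1/N,\qquad k=\lceil cn\rceil .
\]
The point $z_0$ corresponds to $\lambda=\infty$, and hence to $\gamma_*$. Let $m_j(y)$ be the value at $z_0$ of the Taylor polynomial of degree $k-1$, about zero, of
\[
z\mapsto F_y\{\gamma(\lambda(z))\}^j .
\]
Then $m_j(y)$ is a polynomial of degree at most $k-1+j$ in the Taylor coefficients of $F$ and $F_y$ at zero. Each coefficient is the expectation of a function of $O=(\x,Z,Zy)$. Define $\hat m_j(y)$ by replacing each product $\E f_1\cdots\E f_r$ with
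\begin{equation}\label{ustat}
\frac1{(n)_r}\sum_{i_1,\dots,i_r\text{ distinct}}f_1(O_{i_1})\cdots f_r(O_{i_r}).
\end{equation}
Thus $\hat m_j(y)$ estimates $\theta(y)^j$, $\hat m_0=1$, and $\hat m_1$ is linear in $y$. For an integer $1\le\ell\le cn$ let
\[
\hat Q_j(a)=\sum_{i=0}^j\binom ji\hat m_i(y)(-a)^{j-i},\qquad R_\ell(a)=\max_{\ell\le j\le2\ell}|\hat Q_j(a)|^{1/j}.
\]
The function $R_\ell$ is continuous and tends to infinity with $|a|$. Let $\hat\theta_\ell(y)$ be its smallest minimiser. For $\ell>cn$ put $\hat\theta_\ell(y)=0$.

Given an integer $J\ge0$, the estimator of the mean function is
\begin{equation}\label{est}
\hat\mu(t)=\hat m_1\{\Y(t_{(J)})\}+\sum_{j>J}\hat\theta_{2^j}\{\Y(t_{(j)})-\Y(t_{(j-1)})\}.
\end{equation}
The sum is finite, so only finitely many values of each curve are used. We write $\check\mu_J$ for the variant whose first term is $\hat\theta_{2^J}\{\Y(t_{(J)})\}$.

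\subsection{Main results}

The argument has three steps. We bound the second moments of the $\hat Q_j$, convert this into a sub-Gaussian bound for $\hat\theta_\ell$, and sum the errors along the chain. The first step is proved in Appendix A.

\begin{lemma}\label{mom}
There are constants $N,c,C$ such that, under (A1), (A2) and $p\le cn$,
\[
\|\hat Q_j(\theta(y))\|_2\le\bigl(C\|y\|_q\sqrt{j/n}\bigr)^j,\qquad1\le j\le2cn .
\]
\end{lemma}

These values of $N$ and $c$ are used from now on.

\begin{lemma}\label{subg}
Under the same conditions, $\|\hat\theta_\ell(y)-\theta(y)\|_{2\ell}\le C\|y\|_q\sqrt{\ell/n}$ for all integers $\ell\ge1$.
\end{lemma}

\begin{proof}
For $\ell>cn$ use Lemma \ref{ident}. For $\ell\le cn$ we claim that, for any data,
\begin{equation}\label{two}
|a-a'|\le8\max\{R_\ell(a),R_\ell(a')\}.
\end{equation}
Let $\Lambda$ be the linear functional on polynomials in $X$ of degree at most $2\ell$ with $\Lambda(X^j)=\hat m_j(y)$. For $a\ne a'$ put $U=(X-a)/(a'-a)$ and $\varepsilon=\max\{R_\ell(a),R_\ell(a')\}/|a-a'|$. Suppose that $\varepsilon<1/8$. Then $|\Lambda(U^j)|$ and $|\Lambda\{(1-U)^j\}|$ are at most $\varepsilon^\ell$ for $\ell\le j\le2\ell$. Consider the identity
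\[
1=\sum_{i=0}^{2\ell}\binom{2\ell}iU^i(1-U)^{2\ell-i}.
\]
Expand $U^i(1-U)^{2\ell-i}$ in powers of $U$ if $i\ge\ell$, and in powers of $1-U$ otherwise. Only exponents between $\ell$ and $2\ell$ occur, and the absolute coefficients sum to at most $2^\ell$. Applying $\Lambda$ gives $1\le(8\varepsilon)^\ell$, a contradiction.

By \eqref{two}, $|\hat\theta_\ell-\theta|\le8R_\ell(\theta)$. Jensen's inequality and Lemma \ref{mom} give
\[
\E R_\ell(\theta)^{2\ell}\le\sum_{j=\ell}^{2\ell}\|\hat Q_j(\theta)\|_2^{2\ell/j}\le(\ell+1)\bigl(C\|y\|_q\sqrt{2\ell/n}\bigr)^{2\ell}.\qedhere
\]
\end{proof}

\begin{theorem}\label{finite}
Assume (A1), (A2), $p\le cn$, and at least one of \eqref{lin} and \eqref{logi}. For every $J\ge0$, with probability at least $1-2^{-2^J}$,
\[
\sup_t|\check\mu_J(t)-\mu(t)|\le\frac C{\sqrt n}\Bigl\{\Gamma_J+2^{J/2}\sup_t\|\Y(t)\|_q\Bigr\}.
\]
\end{theorem}

\begin{proof}
We may assume that the right side is finite, so that $\mu(t_{(j)})\to\mu(t)$. At level $j\ge J$, the estimator $\hat\theta_{2^j}$ is applied to at most $2^{2^{j+1}}$ variables $y$. For each of them $\theta(y)=\E y$. By Lemma \ref{subg} and Markov's inequality, its error exceeds $4C\|y\|_q2^{j/2}/\sqrt n$ with probability at most $4^{-2^{j+1}}$. The union of these events has probability at most $\sum_{j\ge J}2^{-2^{j+1}}\le2^{-2^J}$. Outside it, add the errors along the chain and use
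\[
\sum_{j>J}2^{j/2}\|\Y(t_{(j)})-\Y(t_{(j-1)})\|_q\le(1+\sqrt2)\Gamma_J.\qedhere
\]
\end{proof}

For a centred Gaussian outcome and an optimal chain, this bound has the order of the error of the complete-data mean, by the majorizing measure theorem \cite{Talagrand}.

To state the limit theorem, put $H(\gamma)=\E(Ze^{-\x^\top\gamma}\x\x^\top)$ and
\begin{gather*}
\beta_*(t)=H(\gamma_*)^{-1}\E\{Ze^{-\x^\top\gamma_*}\x\Y(t)\},\qquad
\chi_t=\x^\top\beta_*(t)+\frac{Z\{\Y(t)-\x^\top\beta_*(t)\}}{\tau(\x^\top\gamma_*)},\\
C_n(s,t)=n\Cov\bigl[\hat m_1\{\Y(s)\},\hat m_1\{\Y(t)\}\bigr].
\end{gather*}
Let $d_{BL}$ denote the bounded Lipschitz distance between laws, for the supremum norm.

\begin{theorem}\label{main}
Assume (A1)--(A3), $p\le cn$, and at least one of \eqref{lin} and \eqref{logi}. There is a sequence $J_n\to\infty$, depending only on $q,K,M$, for which \eqref{est} with $J=J_n$ has the following properties.
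\begin{itemize}
\item[(a)] The process $\mathcal{GP}(0,C_n)$ has a tight version $\mathbb G_n$ in $\ell^\infty(T)$, and
\[
d_{BL}\{\sqrt n(\hat\mu-\mu),\mathbb G_n\}\to0 .
\]
If $C_n\to C_\infty$ pointwise, then $\sqrt n(\hat\mu-\mu)$ converges weakly in $\ell^\infty(T)$ to a tight $\mathcal{GP}(0,C_\infty)$.
\item[(b)] $\sup_{s,t}|C_n(s,t)-\Cov(\chi_s,\chi_t)|\le Cp/n$. If both working models hold, then
\begin{equation}\label{eff}
\Cov(\chi_s,\chi_t)=\beta(s)^\top\Cov(\x)\beta(t)+\E\bigl[\Cov\{\Y(s),\Y(t)\mid\x\}/\pi(\x)\bigr].
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
The sequence $J_n$ is chosen after Lemma \ref{clt} in Appendix B. Put $G_n(t)=\sqrt n[\hat m_1\{\Y(t)\}-\mu(t)]$. By the proof of Theorem \ref{finite}, with probability tending to one,
\begin{equation}\label{tail}
\sup_t|\sqrt n\{\hat\mu(t)-\mu(t)\}-G_n(t_{(J_n)})|\le C\Gamma_{J_n}.
\end{equation}
Lemma \ref{mom} with $j=1$ shows that the increments of $\mathbb G_n$ have standard deviation at most $C\|\Y(s)-\Y(t)\|_q$. The same union bound, with Gaussian tails, gives
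\begin{equation}\label{gtail}
\E\sup_t\sum_{j>J}|\mathbb G_n(t_{(j)})-\mathbb G_n(t_{(j-1)})|\le C\Gamma_J.
\end{equation}
So the finite-dimensional processes $t\mapsto\mathbb G_n(t_{(j)})$ converge uniformly to a tight version. On the range of $t\mapsto t_{(J_n)}$, the distance between $G_n$ and $\mathbb G_n$ tends to zero by the choice of $J_n$. With \eqref{tail} and \eqref{gtail} this proves the first claim in (a). The second follows because \eqref{gtail} is uniform in $n$.

The bound in (b) follows from expansion \eqref{exp} in Appendix B. When both models hold, $\gamma_*=\gamma$ and $\beta_*=\beta$, and conditioning on $\x$ gives \eqref{eff}.
\end{proof}

For homoscedastic errors, \eqref{eff} is the covariance in \cite[Theorem 2]{LESL}.

In the $L^2$ topology of that theorem no chain is needed. Suppose that $\Y$ has a fixed law on $L^2[0,1]$ whose norm has a finite $q$th moment. Let $y_i$ be its coordinates in an orthonormal basis. Apply Lemma \ref{mom} with $j=1$ to finite sums $\sum_{i>J}g_iy_i$, and average over standard normal $g_i$. This gives
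\[
n\sum_{i>J}\E\{\hat m_1(y_i)-\E y_i\}^2\le C\Bigl\|\Bigl(\sum_{i>J}y_i^2\Bigr)^{1/2}\Bigr\|_q^2,
\]
which tends to zero as $J\to\infty$. By Lemma \ref{clt}, the Gaussian approximation then holds in $L^2[0,1]$ for the linear estimator $\hat m_1(\Y)$.

\subsection{Simultaneous confidence bands}

When $p/n$ does not vanish, $\Cov(\chi_s,\chi_t)$ need not approximate $C_n$. Half-sampling avoids estimating the difference. Let $n$ be even, and draw independent uniformly random subsets $S_0,\dots,S_B$ of $n/2$ units. Write $\hat\mu^S$ for \eqref{est} computed from $S$, with $J=J_n$. Put
\[
\tilde\mu=(\hat\mu^{S_0}+\hat\mu^{S_0^c})/2,\qquad\Delta_b=(\hat\mu^{S_b}-\hat\mu^{S_b^c})/2,\quad1\le b\le B.
\]
Let $\hat u_i$ be the $i$th smallest of the numbers $\sup_t|\Delta_b(t)|$.

\begin{theorem}\label{band}
Assume the conditions of Theorem \ref{main}, $p\le cn/2$, and $\liminf_n\sup_t\Var\chi_t>0$. For fixed $1\le i\le B$,
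\[
\Pr\{|\tilde\mu(t)-\mu(t)|\le\hat u_i\text{ for all }t\in T\}\to i/(B+1).
\]
\end{theorem}

\begin{proof}
See Appendix B.
\end{proof}

For example, $B=99$ and $i=95$ give a 95\% band, whichever working model is correct.

\section{Sharpness of the conditions}

In parts (a)--(c) below, the \emph{simple design} has $\x\equiv1$ and $Z$ a fair coin independent of $\Y$. Both working models then hold, and the DR estimator of \cite{LESL} is the mean of the observed curves.

\begin{proposition}\label{sharp}
\begin{itemize}
\item[(a)] Let $\xi$ be a centred Gaussian process on $T$ with bounded variance. If $\xi$ has a tight version in $\ell^\infty(T)$, then one chain gives (A3) for all outcomes with $\sup_t\|\Y(t)\|_q\le K$ and $\|\Y(s)-\Y(t)\|_q\le K\|\xi(s)-\xi(t)\|_2$. Otherwise, for $\Y=\xi$ in the simple design, no estimator has a tight Gaussian limit with covariance \eqref{eff}.
\item[(b)] There is an outcome on $[0,1]$, with continuous paths bounded by one, that satisfies \eqref{fern} and has the following property. In the simple design, both the DR estimator of \cite{LESL} and the complete-data mean have supremum error at least $1/(2\log n)$ with probability tending to one.
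\item[(c)] The chain cannot be dispensed with. For every estimator there is a fixed outcome law, with bounded continuous paths and satisfying (A3) for some chain, at which the supremum error in the simple design is not $o_P(1/\log n)$.
\item[(d)] If $p/n\to\infty$, no estimator is uniformly $\sqrt n$-consistent under (A1)--(A3), for suitable $K$ and $M$, even when both working models hold.
\end{itemize}
\end{proposition}

The proof is in Appendix C. For the outcome in (b), Theorems \ref{main} and \ref{band} apply with the dyadic chain, so the error falls from at least $1/(2\log n)$ to order $n^{-1/2}$. Part (d) is a routine mixture argument, included for completeness.

\section{Discussion}

Under either working model, Gaussian inference on the whole mean function is possible as soon as the increments of the outcome are dominated by those of a known tight Gaussian process. Proportionally many covariates change the covariance, but change neither this condition nor the order of the finite-sample error.

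These results concern what is statistically attainable. The estimator uses $U$-statistics whose order is proportional to $n$, and we know no fast algorithm for it. We have therefore made no numerical study. The constants $c,N$ and the sequence $J_n$ depend on the bounds in the assumptions and are not given numerically. We also require exponential moments of the covariates and slightly more than two moments of the outcome. A practical estimator with the same guarantees remains to be found.

\appendix
\section*{Appendix}
\section{Moment bounds for the scalar estimators}

\subsection{Proof of Lemma \ref{ident}}

We have $F=-\nabla L$ for $L(\gamma)=\E\{Ze^{-\x^\top\gamma}+(1-Z)\x^\top\gamma\}$, and the Hessian of $L$ is $H$. By (A1) and the Paley--Zygmund inequality, there is $c_0>0$ with $\Pr(|v^\top\x|\ge c_0)\ge3c_0$ for all unit $v$. By Markov's inequality, the three events
\[
|v^\top\x|\ge c_0,\qquad|\operatorname{logit}\pi(\x)|\le K/c_0,\qquad|\x^\top\gamma|\le C|\gamma|
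\]
hold together with probability at least $c_0$. Hence $\E[\{1-\pi(\x)\}|v^\top\x|]\ge1/C$. Also, on each ball of fixed radius, the eigenvalues of $H$ are bounded below by a positive constant.

For $u\in\mathbb R$ and $0<\pi<1$,
\[
\pi e^{-u}+(1-\pi)u\ge(1-\pi)|u|-2\log(2/\pi).
\]
Thus $L(\gamma)\ge|\gamma|/C-C$, while $L(0)\le1$. For $\zeta\in[0,1]$, the strictly convex function $(1-\zeta)|\gamma|^2/2+\zeta L(\gamma)$ therefore has a unique critical point $\gamma_\zeta$, and $|\gamma_\zeta|\le r_0$ for a constant $r_0$. Moreover $A_\zeta=(1-\zeta)I+\zeta H(\gamma_\zeta)$ has an inverse of operator norm at most $C$. Take $\gamma_*=\gamma_1$. The bound on $\theta(y)$ is H\"older's inequality.

Under \eqref{logi}, $\pi e^{-\x^\top\gamma}=1-\pi$, so $\gamma_*=\gamma$ and $\theta(y)=\E(Zy/\pi)=\E y$. In general, $F(\gamma_*)=0$ says that $\E\{Z(1+e^{-\x^\top\gamma_*})\x\}=\E\x$. This gives $\theta(y)=\E y$ when $\E(y\mid\x)$ is linear. \qed

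\subsection{A holomorphic extension}

For use in Appendix B, we prove Lemma \ref{mom} with $\|y\|_q$ replaced by the smaller norm $\|y\|_{q_0}$, where $q_0=1+q/2>2$. By homogeneity assume $\|y\|_{q_0}\le1$.

Let $\mathbb D=\{\gamma\in\mathbb C^p:|\gamma|<r_0+2\}$. Let $\mathcal B$ be the Banach space of bounded holomorphic maps $b=(b_1,b_2):\mathbb D\to\mathbb C^p\times\mathbb C$, with the supremum norm $\|b\|$. Define $\phi(O)\in\mathcal B$ by
\[
\phi(O)(\gamma)=\bigl(\x(Ze^{-\x^\top\gamma}-1+Z),\ Zy(1+e^{-\x^\top\gamma})\bigr).
\]
All moments of $e^{|\x|}$ are finite, so $\phi(O)$ is square integrable in Bochner's sense. Its mean is $b_*=(F,F_y)$. Let $P$ be the law of $O$. By (A1) and H\"older's inequality, the map
\begin{equation}\label{lip}
(v,\gamma)\mapsto v^\top\phi(\cdot)(\gamma)\in L^2(P),\qquad v\in\mathbb C^{p+1},\ |v|\le1,\ \gamma\in\mathbb D,
\end{equation}
is bounded by $C$ and $C$-Lipschitz. In particular,
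\begin{equation}\label{weak}
\|\E\{f(O)\phi(O)\}\|\le C\|f\|_2 .
\end{equation}

\begin{lemma}\label{hol}
There is a constant $\rho>0$ such that $(1-\zeta)\gamma=\zeta b_1(\gamma)$ has a holomorphic solution $\gamma(\zeta,b)\in\mathbb D$ on
\[
\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,[0,1])<\rho\}\times\{b:\|b-b_*\|<\rho\},
\]
with $\gamma(\zeta,b_*)=\gamma_\zeta$ on $[0,1]$. The function $\vartheta(\zeta,b)=b_2\{\gamma(\zeta,b)\}$ is holomorphic and bounded by $C$, and $\vartheta(1,b_*)=\theta(y)$.
\end{lemma}

\begin{proof}
Fix $\zeta_0\in[0,1]$ and let $\Phi(\gamma)=\gamma-A_{\zeta_0}^{-1}\{(1-\zeta)\gamma-\zeta b_1(\gamma)\}$. Cauchy's estimates bound the first two derivatives of any $b\in\mathcal B$ on $|\gamma|\le r_0+1$ by $C\|b\|$, and $\|b_*\|\le C$. So, for $|\zeta-\zeta_0|<\rho\le1$, $\|b-b_*\|<\rho$ and $|\gamma-\gamma_{\zeta_0}|\le\rho_1\le1$,
\[
\|\Phi'(\gamma)\|_{\rm op}\le C(\rho+\rho_1),\qquad|\Phi(\gamma_{\zeta_0})-\gamma_{\zeta_0}|\le C\rho .
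\]
Choose $\rho_1$ and then $\rho$ small. Then $\Phi$ is a $1/2$-contraction of the ball of radius $\rho_1$, with an interior fixed point. As a uniform limit of iterates, the fixed point is holomorphic in $(\zeta,b)$. For $b=b_*$ and $\zeta\in[0,1]$ it is real, and so equals $\gamma_\zeta$.

If the domains for two values of $\zeta_0$ overlap, they share a point $(\zeta,b_*)$ with $\zeta\in[0,1]$. The two solutions agree near it by uniqueness, and on the whole convex overlap by the identity theorem. Finally, $|\vartheta(\zeta,b)|\le\|b\|$.
\end{proof}

\subsection{Comparison with complex Gaussian noise}

For $\Psi$ holomorphic on $\|b-b_*\|<\rho$, define
\[
D_r\Psi(o_1,\dots,o_r)=\Psi^{(r)}(b_*)[\phi(o_1),\dots,\phi(o_r)],\qquad\mathcal N_r(\Psi)=\|D_r\Psi\|_{L^2(P^r)}/\sqrt{r!}.
\]
Define $\bar D_r\Psi$ in the same way with $\phi-b_*$ in place of $\phi$. It is the orthogonal projection of $D_r\Psi$ on the degenerate kernels, those with mean zero in each argument.

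Let $\Psi$ be a polynomial of degree $d\le n$ in the Taylor coefficients of $b$ at zero, and let $\hat\Psi$ be given by rule \eqref{ustat}. Writing $\phi=b_*+(\phi-b_*)$ gives the Hoeffding decomposition
\begin{equation}\label{hoef}
\hat\Psi=\sum_{r=0}^d\frac1{(n)_r}\sum_{|I|=r}\bar D_r\Psi(O_I),
\end{equation}
where $I$ runs over subsets of $\{1,\dots,n\}$. The summands are orthogonal. So the $r$th term has $L^2$ norm at most $\mathcal N_r(\Psi)/\sqrt{(n)_r}\le(e/n)^{r/2}\mathcal N_r(\Psi)$.

\begin{lemma}\label{fock}
There is a constant $C_0$ such that, if $|\Psi|\le1$ on $\|b-b_*\|<\rho$, then $\mathcal N_r(\Psi)\le C_0^r(p+r)^{r/2}$. If also $\Psi(b_*)=0$ and $j\ge1$, then $\mathcal N_r(\Psi^j)=0$ for $r<j$, and
\[
\mathcal N_r(\Psi^j)\le C_0^r\,j^{j/2}(p+r)^{(r-j)/2},\qquad r\ge j.
\]
\end{lemma}

\begin{proof}
Let $(e_i)$ be a real orthonormal basis of $L^2(P)$, and put $\phi_i=\E(e_i\phi)$. Let $\W=\sum_{i\le\nu}g_i\phi_i$, where the $g_i$ are independent standard complex Gaussians. All bounds below are uniform in $\nu$.

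By \eqref{lip} and Bessel's inequality, $\|\W\|$ is the supremum of a Gaussian process that is $C$-Lipschitz in $L^2$ on a bounded subset of $\mathbb R^{4p+2}$. The Sudakov--Fernique comparison with a linear process gives $\E\|\W\|\le C\sqrt p$. By \eqref{weak}, $\|\W\|$ is a $C$-Lipschitz function of $g$. Gaussian concentration yields
\begin{equation}\label{width}
(\E\|\W\|^a)^{1/a}\le C\sqrt{p+a},\qquad a\ge2.
\end{equation}

Write $\Psi(b_*+h)=\sum_m\Psi_m(h)$, with $\Psi_m$ homogeneous of degree $m$. For a symmetric array $A$,
\[
\E\Bigl|\sum A_{i_1\dots i_r}g_{i_1}\cdots g_{i_r}\Bigr|^2=r!\sum|A_{i_1\dots i_r}|^2.
\]
The numbers $\Psi^{(r)}(b_*)[\phi_{i_1},\dots,\phi_{i_r}]$ are the coefficients of $D_r\Psi$ in the product basis. Hence
\begin{equation}\label{iso}
\mathcal N_r(\Psi)=\sup_\nu\|\Psi_r(\W)\|_2.
\end{equation}
Cauchy's estimates give
\[
|\Psi_m(h)|\le(\|h\|/\rho)^m,\qquad|\Psi_m'(h)[h']|\le(2/\rho)^m\|h\|^{m-1}\|h'\|.
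\]
The first of these, with \eqref{width} and \eqref{iso}, proves the first claim.

For $m\ge1$, $\Psi_m(\W)$ has mean zero by rotation invariance. By \eqref{weak}, its gradient in $g$ has length at most $C^m\|\W\|^{m-1}$. The Maurey--Pisier inequality \cite{Pisier} states that $\|f(g)-\E f(g)\|_a\le C\sqrt a\,\|\,|\nabla f(g)|\,\|_a$ for smooth $f$ and $a\ge2$. With \eqref{width} it gives
\[
\|\Psi_m(\W)\|_{2r/m}\le C^m\sqrt r\,(p+r)^{(m-1)/2},\qquad1\le m\le r.
\]
If $\Psi(b_*)=0$, the part of $\Psi^j$ of degree $r$ is a sum of at most $2^r$ products $\Psi_{m_1}\cdots\Psi_{m_j}$ with $m_i\ge1$ and $\sum m_i=r$. H\"older's inequality with exponents $2r/m_i$ bounds the $L^2$ norm of each product at $\W$ by $C^rr^{j/2}(p+r)^{(r-j)/2}$. Now use $r^j\le j^je^r$ and apply \eqref{iso} to $\Psi^j$.
\end{proof}

\subsection{Proof of Lemma \ref{mom}}

Choose $N$ with $2/\log N<\rho$, and $c\le1/3$ with $16eC_0^2c\le1$. The map $\zeta(z)=-\log(1-z)/\log N$ sends the disc $|z|\le z_1=1-1/(2N)$ to within $2/\log N$ of $[0,1]$. Also $\lambda(z)=\zeta(z)/\{1-\zeta(z)\}$.

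Write $\theta=\theta(y)$, and let $C_1$ bound $|\vartheta-\theta|$. Let $P_j(b)$ be the value at $z_0$ of the Taylor polynomial of degree $k-1$ of $z\mapsto\{\vartheta(\zeta(z),b)-\theta\}^j$. Since $\gamma(0,b)=0$, the solution in Lemma \ref{hol} agrees near $z=0$ with the power series solution of $\gamma=\lambda(z)b_1(\gamma)$. Thus $P_j$ is a polynomial in the Taylor coefficients of $b$, of degree at most $k-1+j\le3cn$, and $\hat P_j=\hat Q_j(\theta)$.

Cauchy's estimates on $|z|=z_1$ give
\begin{equation}\label{sum}
P_j=\{\vartheta(1,\cdot)-\theta\}^j+E_j,\qquad|E_j|\le C_1^j\sum_{i\ge k}(z_0/z_1)^i\le2NC_1^je^{-cn/(2N)},
\end{equation}
where $E_j$ is holomorphic on $\|b-b_*\|<\rho$. For $r\le3cn$ we have $eC_0^2(p+r)/n\le1/4$. Apply Lemma \ref{fock} to both parts of \eqref{sum}, and sum the geometric series:
\[
\|\hat Q_j(\theta)\|_2\le\sum_{r\le3cn}(e/n)^{r/2}\mathcal N_r(P_j)\le2C_1^j(eC_0^2j/n)^{j/2}+4NC_1^je^{-cn/(2N)}.
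\]
Since $e^{-u}\le(j/u)^{j/2}$ for all $u>0$, both terms are at most $(C\sqrt{j/n})^j$. \qed

\section{Finite-dimensional limits and the confidence bands}

Write $D_r$ and $\bar D_r$ for the kernels of $\Psi=\vartheta(1,\cdot)$. They are real and linear in $y$. Implicit differentiation gives $D_1(O)=\chi(O;\gamma_*,\beta_*)$, where
\[
\chi(O;\gamma,\beta)=\x^\top\beta+Z(1+e^{-\x^\top\gamma})(y-\x^\top\beta),\qquad\beta_*=H(\gamma_*)^{-1}\E(Ze^{-\x^\top\gamma_*}\x y).
\]
Let $S$ be a set of units with $|S|\ge n/2$ and $p\le c|S|$. Put $G_S(y)=\sqrt n\{\hat m_1^S(y)-\theta(y)\}$. By \eqref{hoef}, \eqref{sum} and Lemma \ref{fock},
\begin{equation}\label{exp}
G_S(y)=\sum_{r=1}^{\lceil c|S|\rceil}\frac{\sqrt n}{(|S|)_r}\sum_{I\subset S,\,|I|=r}\bar D_r(O_I)+O_{L^2}(\|y\|_{q_0}/n).
\end{equation}
The terms are orthogonal. The variance of the $r$th is at most
\[
C\|y\|_{q_0}^2\{eC_0^2(p+r)/|S|\}^{r-1}\le C4^{-r}\|y\|_{q_0}^2 .
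\]
The terms with $r\ge2$ thus have total variance at most $C\|y\|_{q_0}^2p/n$. This proves the bound in Theorem \ref{main}(b).

\begin{lemma}\label{clt}
Fix $m$. The distance $d_{BL}$ between $(G_{S_i}(y_i))_{i\le m}$ and the centred Gaussian vector with the same covariance tends to zero. This holds uniformly over laws satisfying (A1) and (A2), variables with $\|y_i\|_q\le K$, and sets $S_i$ as above.
\end{lemma}

\begin{proof}
It suffices to argue along arbitrary sequences. Truncating the $y_i$ at a large constant changes them little in $L^{q_0}$, uniformly. By \eqref{exp} we may therefore take the $y_i$ bounded and keep only the orders $r\le\bar r$. In this proof, constants may also depend on that bound, $\bar r$ and $m$.

\emph{Fourth moments.} We show that $\|D_r\|_4\le Cp^{(r-1)/2}$. For small real $\varepsilon_i$, let $\eta(\varepsilon)=(\gamma,\beta)$ be the solution near $(\gamma_*,\beta_*)$ of
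\[
\E\psi(O;\eta)+\sum_{i=2}^r\varepsilon_i\psi(o_i;\eta)=0,\qquad
\psi(O;\eta)=\begin{pmatrix}\x(Ze^{-\x^\top\gamma}-1+Z)\\ \x Ze^{-\x^\top\gamma}(y-\x^\top\beta)\end{pmatrix}.
\]
The derivative of $\Psi$ at $b_*+\sum_i\varepsilon_i\phi(o_i)$ in the direction $\phi(o_1)$ is $\chi\{o_1;\eta(\varepsilon)\}$. Let $\eta_I$ be the mixed derivative of $\eta$ at zero in $(\varepsilon_i)_{i\in I}$. It depends only on $(o_i)_{i\in I}$. By the chain rule,
\[
D_r=\sum\chi^{(d)}(o_1)[\eta_{I_1},\dots,\eta_{I_d}],
\]
summed over partitions of $\{2,\dots,r\}$.

The Jacobian $\E\psi^{(1)}$ is block triangular, with diagonal blocks $-H(\gamma_*)$ and a bounded off-diagonal block. Its inverse is therefore bounded. Differentiating the equation expresses $-(\E\psi^{(1)})\eta_I$ as the sum of two kinds of terms:
\begin{itemize}
\item $(\E\psi^{(d)})[\eta_{I_1},\dots,\eta_{I_d}]$, over partitions of $I$ with $d\ge2$;
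\item $\psi^{(d)}(o_i)[\eta_{I_1},\dots,\eta_{I_d}]$, over $i\in I$ and partitions of $I\setminus\{i\}$.
\end{itemize}
At fixed unit vectors, (A1) bounds $\E\psi^{(d)}$ by $C$, the $L^4$ norm of $\chi^{(d)}(O)$ by $C$, and the $L^4$ norm of $|\psi^{(d)}(O)|$ by $C\sqrt p$. Within each term the random arguments are independent. Induction gives $\|\,|\eta_I|\,\|_4\le Cp^{|I|/2}$, and the claim follows.

\emph{Operator norms.} Let $1\le a<r$, and let $f\in L^2(P^a)$ and $f'\in L^2(P^{r-a})$ have norm one. We show that
\[
|\langle D_r,f\otimes f'\rangle|\le Cp^{(r-2)/2}.
\]
We may assume that $f$ and $f'$ involve only $e_1,\dots,e_\nu$. Take independent copies $\W_1,\dots,\W_{r-2}$ of $\W$. Contract all but one argument of $f$ with the conjugated Gaussian coefficients of the first $a-1$ copies. Do the same for $f'$ with the other copies. This gives independent random elements $f_g,f'_g$ of $L^2(P)$, each with mean squared norm one, and
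\[
\langle D_r,f\otimes f'\rangle=\E\,\Psi^{(r)}(b_*)\Bigl[\W_1,\dots,\W_{r-2},\int f_g\phi\,dP,\int f'_g\phi\,dP\Bigr].
\]
Now use $\|\Psi^{(r)}(b_*)\|\le C$, \eqref{weak}, \eqref{width} and the Cauchy--Schwarz inequality. Both this bound and the fourth moment bound pass to $\bar D_r$.

\emph{Normality.} We use a martingale argument of de Jong's type \cite{deJong}. A fixed linear combination of the retained terms has the form
\[
\sum_{1\le|I|\le\bar r}n^{-|I|/2}u_I(O_I).
\]
Each $u_I$ is degenerate and $\|u_I\|_4\le C$. Its operator norm is at most $Cn^{-1/2}$ for every split of its arguments into two nonempty groups. The sums $X_i$ of the terms with $\max I=i$ are martingale differences.

A product $u_{I_1}\cdots u_{I_4}$ has mean zero if some index occurs only once. Counting indices gives $\sum_i\E X_i^4=O(1/n)$.

Next, $\Var(\sum_iX_i^2)$ is a weighted sum of $\Cov(u_{I_1}u_{I_2},u_{I_3}u_{I_4})$ over sets with $\max I_1=\max I_2$ and $\max I_3=\max I_4$. Again every index must occur at least twice. Terms in which some index occurs three or more times contribute $O(n^{-1/2})$. The remaining terms have total weight $O(1)$, and in them every index occurs exactly twice. If $I_1=I_2$, the two products are independent. Otherwise $I_1\cap I_2$ is a nonempty proper subset of $I_1$ or of $I_2$. Integrating $u_{I_1}u_{I_2}$ over it leaves a function of $L^2$ norm $O(n^{-1/2})$. Integrating $u_{I_3}u_{I_4}$ over $I_3\cap I_4$ leaves one of norm $O(1)$. So the covariance is $O(n^{-1/2})$, and $\Var(\sum_iX_i^2)\to0$.

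McLeish's theorem \cite{McLeish} gives $\sum_iX_i\to N(0,\sigma^2)$ in law when $\E\max_iX_i^2\to0$ and $\sum_iX_i^2\to\sigma^2$ in probability. Apply it along subsequences on which the covariances converge, and use the Cram\'er--Wold device.
\end{proof}

By uniformity, Lemma \ref{clt} still holds with $m=m_n$ for some $m_n\to\infty$ depending only on $q,K,M$. We take $J_n\to\infty$ with $2^{2^{J_n}}=o(m_n)$.

\begin{proof}[Proof of Theorem \ref{band}]
Condition on the subsets. By Lemma \ref{clt} and \eqref{tail}, the $2(B+1)$ processes $\sqrt n(\hat\mu^S-\mu)$ are jointly approximated in $d_{BL}$ by jointly Gaussian processes, each satisfying \eqref{gtail}. For two half-samples, \eqref{exp} gives, uniformly in $s$ and $t$,
\[
\Cov[G_S\{\Y(s)\},G_{S'}\{\Y(t)\}]=\sum_rV_r(s,t)\frac{(|S\cap S'|)_r}{(n/2)_r}+o(1),\qquad|V_r|\le C4^{-r}.
\]
Here $V_r$ does not depend on $S$ or $S'$, and $V_1(s,t)=2\Cov(\chi_s,\chi_t)$.

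The two halves of one split are independent. For halves of different splits, $|S\cap S'|/n\to1/4$ in probability, so all four covariances equal $\sum_r2^{-r}V_r+o_P(1)$. They cancel in every cross-covariance that involves some $\Delta_b$. Hence $\sqrt n(\tilde\mu-\mu),\sqrt n\Delta_1,\dots,\sqrt n\Delta_B$ are asymptotically uncorrelated, with common covariance $\sum_rV_r/2$.

By \eqref{gtail}, every subsequence has a further one along which these processes converge to independent copies of a tight centred Gaussian process. That process is nonzero by the assumption on $\Var\chi_t$. Its supremum norm therefore has no atoms \cite{Tsirelson}. So the rank of $\sup_t|\tilde\mu(t)-\mu(t)|$ among the $B+1$ norms is asymptotically uniform.
\end{proof}

\section{Proof of Proposition \ref{sharp}}

(a) Put $d(s,t)=\|\xi(s)-\xi(t)\|_2$. If $\xi$ is tight, then $(T,d)$ is totally bounded and the paths are uniformly $d$-continuous. So for each $i$ there is a finite partition of $T$ whose cells $A$ satisfy $\E\sup_A\xi\le2^{-i}$. The majorizing measure theorem \cite{Talagrand} provides sets $A_j\subset A$ with $|A_j|\le2^{2^j}$ and
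\[
\sup_{t\in A}\sum_{j\ge0}2^{j/2}d(t,A_j)\le C\,\E\sup_A\xi .
\]
Let $i(j)$ increase to infinity so slowly that the first $i(j)$ partitions have at most $2^{2^{j-1}}$ cells in all. For large $j$, let $t_{(j)}$ be a point nearest to $t$ in the union of the sets $A_{j-1}$ over these cells. Then $\Gamma_J\le CK2^{-i(J)}\to0$.

Conversely, for $\Y=\xi$ in the simple design, \eqref{eff} is twice the covariance of $\xi$. A tight Gaussian limit would be a tight version of $\sqrt2\,\xi$.

(b) For $m\ge3$, cut $[2^{-m},2^{1-m}]$ into $2^{m^2}$ equal pieces. Independently on each piece, with probability $m^{-2q}$, let $\Y$ be the symmetric tent of height $1/\log m$ vanishing at the ends of the piece. Elsewhere let $\Y=0$. The paths are continuous and bounded by one. For $|s-t|\le h\le1/2$,
\[
\|\Y(s)-\Y(t)\|_q\le2\sup_mm^{-2}\min(1,h2^{m^2+m+1})\le C/\log(1/h),
\]
so \eqref{fern} holds.

Take $m=n$. The number of pieces on which all $n$ curves have a tent is binomial with mean $2^{n^2}n^{-2qn}$, and so tends to infinity in probability. At the midpoint of such a piece, every average of the curves has error $(1-n^{-2q})/\log n$.

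(c) Modify the process in (b) by marking one piece for each $m$, on which the tent is always present. The new process is the sum of a deterministic function $f$ with values in $[0,1]$ and a process obeying the same increment bound. At level $j\ge1$, classify $t$ by cutting the ranges of both $t$ and $f(t)$ into $2^{2^{j-1}}$ equal intervals. Choosing one point in each class gives a chain for which (A3) holds.

Now draw the marks independently and uniformly. Given $n$ complete curves, the $n$th mark is uniform over the pieces with $m=n$ on which all the curves have a tent. Their number tends to infinity in probability. An estimate with supremum error below $1/(3\log n)$ identifies the mark. So the probability of such an error, averaged over the marks, tends to zero. By Fatou's lemma, its lower limit is zero for some fixed choice of marks.

(d) Let $Z$ be a fair coin and $\x=(1,w^\top)^\top$, with $w\mid Z\sim N\{\delta(1-Z)v,I_{p-1}\}$ for a unit vector $v$ and $\delta^2\le1/2$. Let $\Y$ be the constant curve $\pm\delta v^\top w+\sqrt{1-\delta^2}\,\epsilon$, with $\epsilon$ standard normal and independent of $(\x,Z)$. Both working models and (A1)--(A3) hold, and $\mu=\pm\delta^2/2$.

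Fix the sign. Under the law with $\delta=0$, the one-unit likelihood ratios for $v$ and $v'$ have inner product
\[
\tfrac12e^{\delta^2v^\top v'}+\tfrac12(1-\delta^2v^\top v')^{-1}\le e^{2\delta^2|v^\top v'|}.
\]
Let $v$ be uniform on the sphere. The chi-square divergence of the mixture from the law with $\delta=0$ is then at most $\E e^{2n\delta^2|v^\top v'|}-1$, which tends to zero if $n\delta^2=o(\sqrt p)$. Take $\delta^2=\min\{n^{-1/4},(p/n)^{1/4}n^{-1/2}\}$. The two signs are then asymptotically indistinguishable, while $\sqrt n\,\delta^2\to\infty$. \qed

\end{document}
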